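\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sF}{\mathscr{F}_m}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{A Short Proof of the Shapley Equation for\\
Partially Observable Semi-Markov Games\\
with Risk Probability Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-sum semi-Markov games with Borel state spaces and finite action
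sets, in which both players see the actions, the jump times and one component of
the state. The payoff is the probability that the reward collected over a finite
horizon does not exceed a goal. Under a non-explosion assumption, a theorem of
Wen, Xia and Yu states that the game has a value, that the value is the only
Borel $[0,1]$-valued solution of a Shapley equation written in terms of Bayesian
posteriors, and that a stationary Nash equilibrium exists. We give a short proof
that needs neither a filtering theorem nor an equivalent completely observable
game. Bayes' rule is applied to the first stage only. One induction then shows
that, for any solution $u$, one player can hold the opponent's chance of winning
to $u$ and the other can hold it to $1-u$.
\end{abstract}

\section{Introduction}\label{sec1}

Since \citet{shapley}, zero-sum stochastic games with expected payoffs have been
solved through a fixed point equation, each evaluation of which is a one-stage
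game. A player who has to meet a target is interested in a different quantity,
the probability of missing it. This criterion becomes recursive once the part of
the target still to be earned is treated as a state variable. See
\citet{huang17} for discrete time and \citet{huang23} for semi-Markov games with
a finite horizon.

When part of the state is hidden, the usual method is to replace it by its
conditional law and to pass to a completely observable game
\citep{ghosh04,ghosh06}. If the rewards depend on the hidden part, the
accumulated reward is hidden as well, and the two have to be estimated jointly.
This was done by \citet{bauerle} for one controller. It was carried over to
discrete-time games by \citet{bhabak24} for general utilities and by \citet{wei}
for the probability criterion.

\citet{wen} treat partially observable semi-Markov games (POSMGs) with a finite
horizon and finite action sets. Assuming non-explosion, their Theorem~3 gives the
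value, its characterization by the Shapley equation, and a stationary
equilibrium. Their argument identifies the filter at every stage, derives an
evaluation equation for Markov policies, proves uniqueness for that equation by
iterating it with a remainder term, and repeats the iteration to obtain a
comparison theorem. Value iteration is then combined with a compactness argument,
the minimax theorem of \citet{fan} and the selection theorem of \citet{nowak}. We
know of no other proof of this result. The later work of \citet{bhabak26}, on
stopping games with a first-passage criterion, also goes through the filter and a
completely observable game, and adds martingale arguments.

This paper gives a shorter proof, based on two observations. First, the theorem
concerns all priors and all history-dependent policies, and this family of games
is closed under deleting the first stage. A single use of Bayes' rule therefore
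suffices, and the filter never has to be identified at later stages. Second, it
is convenient to count a win only when the horizon has been passed within $n$
jumps. Nobody has won when $n=0$, so the bound on the opponent's winning
probability follows by an induction with no remainder term. The same induction
serves both players. Their two bounds add up to one, which yields the value, the
equilibrium and uniqueness together. Apart from standard facts about Borel sets
and kernels, we use only von Neumann's theorem on matrix games.

The individual devices are classical. Splitting off the first stage goes back to
\citet{shapley} and is standard for games with signals \citep{msz}. For Markov
policies, the one-stage Bayes computation appears in \citet{bauerle},
\citet[Theorem~2]{bhabak24} and \citet[Lemma~1]{wen}. Iterating from zero and
bounding payoffs by a supersolution come from positive dynamic programming and
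positive games \citep{blackwell,maitra}. Our contribution is to arrange these
devices so that the other steps can be dropped.

We keep the full generality of \citet{wen}. In particular, no continuity,
boundedness of rewards or uniform condition on sojourn times is imposed. Their
assumptions that the reward rate is nonnegative and that the transition kernel
has a density are not needed. Two points in their formulation have to be made
precise: the constant in the non-explosion assumption is positive, and the
updating operator conditions on the observed sojourn time
(Remark~\ref{rem:density}).

Section~\ref{sec2} describes the game. Section~\ref{sec3} proves the first-stage
identity and two auxiliary facts. Section~\ref{sec4} contains the comparison
theorem and the main theorem, and Section~\ref{sec5} concludes.

\section{The Game Model}\label{sec2}

For a Borel space $U$, let $\sP(U)$ be the Borel space of probability measures on
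$U$. All kernels are Borel. We use freely that integrating a nonnegative Borel
function against a kernel gives a Borel function
\citep[Proposition~7.29]{bs}. The data of a POSMG are as follows.
\begin{itemize}
\item Borel spaces $E_X$ and $E_Y$ of observable and hidden states.
\item Borel action spaces $A$ and $B$, and nonempty finite sets $A(x)\subset A$
and $B(x)\subset B$ whose graphs are Borel. We put
$\mathbb K=\{(x,y,a,b):a\in A(x),\ b\in B(x)\}$.
\item A stochastic kernel $Q(d\theta,dx',dy'\mid x,y,a,b)$ on
$(0,\infty)\times E_X\times E_Y$ given $\mathbb K$, the joint law of the sojourn
time and the next state.
\item A Borel function $r:\mathbb K\to\R$, the reward rate of player~1.
\end{itemize}
A \emph{position} is a point $z=(t,x,\mu)$ of
$Z=[0,\infty)\times E_X\times\sP(E_Y\times\R)$. Here $t$ is the horizon, $x$ is
the observable state, and $\mu$ is the joint law of the hidden state and the
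goal. After each stage both players receive the \emph{signal}
$o=(a,b,\theta,x')$, consisting of the two actions, the sojourn time and the new
observable state.

\begin{definition}
A policy of player~1 is a sequence $\pi^1$ of stochastic kernels
$\pi^1_n(\cdot\mid z,o_1,\dots,o_n)$, $n\ge0$, on $A$. The $n$th kernel is
concentrated on $A(x_n)$, where $x_n$ is the latest observable state. Policies of
player~2 are defined with $B$ in place of $A$. The sets of policies are $\Pi^1$
and $\Pi^2$. For a pair $\pi=(\pi^1,\pi^2)$ we write
$\pi_0(a,b\mid z)=\pi^1_0(a\mid z)\,\pi^2_0(b\mid z)$.
\end{definition}

From $z=(t,x,\mu)$, play starts with $T_0=t$, $X_0=x$ and
$(Y_0,\Lambda_0)\sim\mu$. At stage $n$ the actions $A_n,B_n$ are drawn
independently from $\pi^1_n,\pi^2_n$. Then $(\Theta_{n+1},X_{n+1},Y_{n+1})$ is
drawn from $Q(\cdot\mid X_n,Y_n,A_n,B_n)$, and the remaining horizon and goal
become
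\begin{equation}\label{dyn}
T_{n+1}=[T_n-\Theta_{n+1}]^+,\qquad
\Lambda_{n+1}=\Lambda_n-r(X_n,Y_n,A_n,B_n)\,(\Theta_{n+1}\wedge T_n).
\end{equation}
Put $\xi_n=(T_n,X_n,Y_n,\Lambda_n,A_n,B_n,\Theta_{n+1})$. Let $\Omega$ be the
space of sequences $\omega=(\xi_0,\xi_1,\dots)$ with admissible actions that
satisfy \eqref{dyn}, and let $\omega^+=(\xi_1,\xi_2,\dots)$ be the shifted play.
By the Ionescu Tulcea theorem \citep[Proposition~7.28]{bs}, the kernels above
determine a unique law $\PP^\pi_z$ on $\Omega$.

The jump times are $S_n=\Theta_1+\dots+\Theta_n$, with $S_0=0$ and
$S_\infty=\lim_nS_n$. If $S_\infty>T_0$, the integral of the reward rate over
$[0,T_0]$ is
\[
R=\sum_{n\ge0}r(X_n,Y_n,A_n,B_n)\,(\Theta_{n+1}\wedge T_n),
\]
a sum with finitely many nonzero terms. The \emph{risk probability} is
\[
F^{\pi}(z)=\PP^\pi_z(S_\infty>T_0,\ R\le\Lambda_0).
\]
Under Assumption~\ref{ass} below, the condition $S_\infty>T_0$ holds almost
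surely and can be omitted (Lemma~\ref{lem:nonexp}). Player~1 minimizes $F^\pi$
and player~2 maximizes it.

\begin{definition}
Let $\underline V=\sup_{\pi^2}\inf_{\pi^1}F^{\pi^1,\pi^2}$ and
$\overline V=\inf_{\pi^1}\sup_{\pi^2}F^{\pi^1,\pi^2}$ pointwise on $Z$, so that
$\underline V\le\overline V$. If they coincide, their common value $V$ is the
value of the game. A pair $(\pi^{*1},\pi^{*2})$ is a Nash equilibrium if
$F^{\pi^{*1},\pi^2}\le\underline V$ and $F^{\pi^1,\pi^{*2}}\ge\overline V$ on $Z$
for all $\pi^1\in\Pi^1$ and $\pi^2\in\Pi^2$.
\end{definition}

\section{Preliminaries}\label{sec3}

Throughout, $z$ stands for $(t,x,\mu)$ and $o$ for $(a,b,\theta,x')$, with
$a\in A(x)$ and $b\in B(x)$. Let $J(\cdot\mid z,a,b)$ be the law of
\[
\bigl(\theta,\ x',\ y',\ \lambda-r(x,y,a,b)(\theta\wedge t)\bigr)
\quad\text{under}\quad
\mu(dy,d\lambda)\,Q(d\theta,dx',dy'\mid x,y,a,b),
\]
and let $Q^X(d\theta,dx'\mid z,a,b)$ be its marginal on the first two
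coordinates. An \emph{updating operator} is a Borel map
$(z,o)\mapsto\Upsilon(z,o)\in\sP(E_Y\times\R)$ that satisfies Bayes' rule
\begin{equation}\label{bayes}
J(d\theta,dx',dy',d\lambda'\mid z,a,b)
=\Upsilon(z,o)(dy',d\lambda')\;Q^X(d\theta,dx'\mid z,a,b).
\end{equation}
One always exists, because a stochastic kernel on a product of two Borel spaces
factors into its first marginal and a kernel on the second factor
\citep[Corollary~7.27.1]{bs}. We fix any updating operator and define the next
position by
\[
z_o=\bigl([t-\theta]^+,\ x',\ \Upsilon(z,o)\bigr).
\]

\begin{remark}\label{rem:density}
Suppose that $Q$ has a Borel density $q(\theta,x',y'\mid x,y,a,b)$ with respect
to a product $\kappa(d\theta)\eta(dx')\nu(dy')$ of $\sigma$-finite measures. By
Tonelli's theorem, \eqref{bayes} holds for
\[
\Upsilon(z,o)(D)=
\frac{\iint\I_D\bigl(y',\lambda-r(x,y,a,b)(\theta\wedge t)\bigr)\,
q(\theta,x',y'\mid x,y,a,b)\,\nu(dy')\,\mu(dy,d\lambda)}
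{\iint q(\theta,x',y'\mid x,y,a,b)\,\nu(dy')\,\mu(dy,d\lambda)},
\]
with $\Upsilon(z,o)=\mu$ where the denominator is $0$ or $\infty$. This is the
operator of \citet{wen}, with $q$ understood as their proofs use it.

They introduce $q(\theta,\cdot)$, however, as a density of the cumulative kernel
$Q((0,\theta]\times\cdot)$. Taken literally, that conditions on
$\Theta_1\le\theta$, and the Shapley equation \eqref{shapley} can then fail. For
example, take one observable state, one action for each player, $r=0$, and a
constant hidden state $y\in\{1,2\}$ with sojourn time $y$. The value is
$\mu(\lambda\ge0)$. For $t=2$ and
$\mu=\frac12\delta_{(1,1)}+\frac12\delta_{(2,-1)}$ it equals $\frac12$, while the
cumulative reading makes the right side of \eqref{shapley} equal to
$\frac12\cdot1+\frac12\cdot\frac12$.
\end{remark}

\begin{definition}
A stationary policy of player~1 is given by a stochastic kernel $\phi$ on $A$
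given $Z$ with $\phi(A(x)\mid z)=1$. After the signals $o_1,\dots,o_n$ it plays
$\phi(\cdot\mid z_{o_1\cdots o_n})$, where
$z_{o_1\cdots o_n}=(z_{o_1\cdots o_{n-1}})_{o_n}$. Stationary policies $\psi$ of
player~2 are defined in the same way. The two sets are denoted by
$\Pi^1_S\subset\Pi^1$ and $\Pi^2_S\subset\Pi^2$.
\end{definition}

Given $z$ and $o$, the \emph{continuation} $\pi^o$ of a policy, or of a pair of
policies, is defined by
\[
\pi^o_n(\cdot\mid z_o,o_1,\dots,o_n)=\pi_{n+1}(\cdot\mid z,o,o_1,\dots,o_n).
\]
At initial positions other than $z_o$ we let $\pi^o$ agree with $\pi$. A
continuation is again a policy, and \emph{a stationary policy is its own
continuation}. The next lemma is our only use of partial observation.

\begin{lemma}\label{lem:restart}
For every position $z$, every pair $\pi$, and all Borel sets
$I\subset(0,\infty)$ and $C\subset\Omega$,
\[
\PP^\pi_z(\Theta_1\in I,\ \omega^+\in C)
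=\sum_{a,b}\pi_0(a,b\mid z)\int_{I\times E_X}
\PP^{\pi^o}_{z_o}(C)\,Q^X(d\theta,dx'\mid z,a,b).
\]
\end{lemma}

\begin{proof}
Let $h(o,y',\lambda')$ be the probability of $C$ when play starts at the point
$([t-\theta]^+,x',y',\lambda')$ and the actions at stage $n$ are drawn from
$\pi_{n+1}(\cdot\mid z,o,o_1,\dots,o_n)$. The function $h$ is Borel: it is an
iterated integral of kernels when $C$ is a cylinder, and the monotone class
theorem gives the general case. Under $\PP^\pi_z$, these same kernels generate
$\omega^+$ from the first signal and $(Y_1,\Lambda_1)$. Since the first actions
are independent of $(Y_0,\Lambda_0)$, the left side equals
\[
\sum_{a,b}\pi_0(a,b\mid z)\int\I_I(\theta)\,h(o,y',\lambda')\,
J(d\theta,dx',dy',d\lambda'\mid z,a,b).
\]
Now substitute \eqref{bayes}. The inner integral
$\int h(o,y',\lambda')\,\Upsilon(z,o)(dy',d\lambda')$ is Borel in $o$, and it is
$\PP^{\pi^o}_{z_o}(C)$ by the definition of that law.
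\end{proof}

We work under the non-explosion assumption of \citet{wen}. A single positive
constant is enough to cover every horizon.

\begin{assumption}\label{ass}
There is $\tau>0$ such that $\PP^\pi_z(S_\infty>\tau)=1$ for all $z\in Z$ and
$\pi\in\Pi^1\times\Pi^2$.
\end{assumption}

\begin{lemma}\label{lem:nonexp}
Under Assumption~\ref{ass}, $\PP^\pi_z(S_\infty=\infty)=1$ for all $z$ and $\pi$.
\end{lemma}

\begin{proof}
Let $C_n=\{\sum_{j>n}\Theta_j>\tau\}$, so that $C_{n+1}=\{\omega^+\in C_n\}$. By
induction and Lemma~\ref{lem:restart} with $I=(0,\infty)$, every $C_n$ has
probability one for all $z$ and $\pi$. A series whose tails all exceed $\tau$
diverges.
\end{proof}

Finally, for a real matrix $M$ let
\[
\val M=\min_\alpha\max_\beta\alpha^{\top}M\beta
=\max_\beta\min_\alpha\alpha^{\top}M\beta,
\]
where $\alpha,\beta$ are probability vectors. The equality is the theorem of
\citet{vn}. Directly from the definition, $\val$ is nondecreasing in the entries
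and $1$-Lipschitz for the maximum norm.

\begin{lemma}\label{lem:select}
Let $M(z,a,b)$ be a real Borel function of $z\in Z$, $a\in A(x)$ and
$b\in B(x)$. Then $z\mapsto\val M(z,\cdot,\cdot)$ is Borel, and there are
$\phi\in\Pi^1_S$ and $\psi\in\Pi^2_S$ such that $\phi(\cdot\mid z)$ and
$\psi(\cdot\mid z)$ are optimal in the matrix game $M(z,\cdot,\cdot)$ for every
$z$.
\end{lemma}

\begin{proof}
First consider matrices $M$ of a fixed size. The optimal strategies of the
minimizer form a nonempty compact convex subset
$\Gamma(M)=\{\alpha:\max_j(\alpha^\top M)_j\le\val M\}$ of the simplex $\Delta$,
and $\Gamma$ has a closed graph. Let $\alpha(M)$ be the unique point of
$\Gamma(M)$ of least Euclidean norm. For closed $D\subset\Delta$ put
$d_D(M)=\inf\{|\alpha|:\alpha\in\Gamma(M)\cap D\}$. By compactness of $\Delta$
the sets $\{d_D\le s\}$ are closed, so
$\{M:\alpha(M)\in D\}=\{d_D=d_\Delta\}$ is Borel. Thus $\alpha(\cdot)$ is Borel,
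and $\alpha(-M^\top)$ is a Borel optimal strategy for the maximizer.

It remains to list the actions measurably. By the Lusin--Novikov theorem, a Borel
set with nonempty countable sections is the union of the graphs of countably many
Borel maps \citep[Theorem~18.10]{kechris}. So $A(x)=\{a_i(x):i\ge1\}$ and
$B(x)=\{b_i(x):i\ge1\}$ with $a_i,b_i$ Borel. The least number $m(x)$ of terms
that exhausts both lists is finite and Borel in $x$. On each set $\{m(x)=m\}$,
apply the first paragraph to the matrix $(M(z,a_i(x),b_j(x)))_{i,j\le m}$ and add
the weights of repeated actions. Repeating rows or columns does not change the
value.
\end{proof}

\section{Comparison and the Shapley Equation}\label{sec4}

Let $\sF$ be the set of Borel functions $u:Z\to[0,1]$. For $u\in\sF$ define
\begin{align*}
\ell(z,a,b)&=\int\I_{\{r(x,y,a,b)t\le\lambda\}}\,
Q\bigl((t,\infty)\times E_X\times E_Y\mid x,y,a,b\bigr)\,\mu(dy,d\lambda),\\
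\cQ u(z,a,b)&=\int_{(0,t]\times E_X}u(z_o)\,Q^X(d\theta,dx'\mid z,a,b),
\end{align*}
and define $w(z,a,b)$ like $\ell(z,a,b)$ with $>$ in place of $\le$. Thus $\ell$
and $w$ are the probabilities that the first sojourn outlasts the horizon and
player~1 loses or wins, respectively. We have $\ell+w+\cQ1=1$, that is,
\begin{equation}\label{sym}
1-(\ell+\cQ u)=w+\cQ(1-u).
\end{equation}
For $\alpha\in\sP(A(x))$ and $\beta\in\sP(B(x))$ put
\[
\cT^{\alpha,\beta}u(z)=\sum_{a,b}\alpha(a)\beta(b)\,(\ell+\cQ u)(z,a,b),
\qquad
\cT u(z)=\val\,(\ell+\cQ u)(z,\cdot,\cdot).
\]
A stationary policy in a superscript of $\cT$ is evaluated at $z$. The operator
$\cT$ is monotone, and by \eqref{sym} and Lemma~\ref{lem:select} it maps $\sF$
into itself.

\begin{theorem}[Comparison]\label{thm:comp}
Suppose that Assumption~\ref{ass} holds, and let $u\in\sF$.
\begin{itemize}
\item[(a)] If $\phi\in\Pi^1_S$ and $\cT^{\phi,\beta}u(z)\le u(z)$ for all $z$ and
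$\beta$, then $F^{\phi,\pi^2}\le u$ for every $\pi^2\in\Pi^2$.
\item[(b)] If $\psi\in\Pi^2_S$ and $\cT^{\alpha,\psi}u(z)\ge u(z)$ for all $z$
and $\alpha$, then $F^{\pi^1,\psi}\ge u$ for every $\pi^1\in\Pi^1$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider the events that player~1 has lost, or has won, by the $n$th jump:
\[
L_n=\{S_n>T_0,\ \Lambda_n\ge0\},\qquad W_n=\{S_n>T_0,\ \Lambda_n<0\}.
\]
Both are empty for $n=0$. Once $S_n>T_0$, the remaining goal stays equal to
$\Lambda_0-R$. So both sequences increase, and by Lemma~\ref{lem:nonexp},
\begin{equation}\label{limits}
\PP^\pi_z(L_n)\uparrow F^\pi(z),\qquad \PP^\pi_z(W_n)\uparrow1-F^\pi(z).
\end{equation}
If $\Theta_1>t$, then $L_{n+1}$ occurs exactly when
$r(x,Y_0,A_0,B_0)\,t\le\Lambda_0$. If $\Theta_1\le t$, it occurs exactly when
$\omega^+\in L_n$. Lemma~\ref{lem:restart} with $I=(0,t]$ therefore gives
\begin{equation}\label{rec}
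\PP^\pi_z(L_{n+1})=\sum_{a,b}\pi_0(a,b\mid z)\Bigl[\ell(z,a,b)
+\int_{(0,t]\times E_X}\PP^{\pi^o}_{z_o}(L_n)\,Q^X(d\theta,dx'\mid z,a,b)\Bigr].
\end{equation}
The same identity holds with $W,w$ in place of $L,\ell$.

(a) We show by induction on $n$ that $\PP^{\phi,\pi^2}_z(L_n)\le u(z)$ for all
$z$ and all $\pi^2$. This is trivial for $n=0$. Suppose that it holds for $n$.
The continuation of $(\phi,\pi^2)$ again has $\phi$ as its first component, so
the integrand in \eqref{rec} is at most $u(z_o)$. With
$\beta=\pi^2_0(\cdot\mid z)$ we get
\[
\PP^{\phi,\pi^2}_z(L_{n+1})\le\cT^{\phi,\beta}u(z)\le u(z).
\]
Now apply \eqref{limits}.

(b) By \eqref{sym}, the hypothesis says that
\[
\sum_{a,b}\alpha(a)\,\psi(b\mid z)\,\bigl(w+\cQ(1-u)\bigr)(z,a,b)\le1-u(z)
\]
for all $z$ and $\alpha$. This is the hypothesis of (a) with the players
exchanged and $(\ell,u)$ replaced by $(w,1-u)$. The same induction gives
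$\PP^{\pi^1,\psi}_z(W_n)\le1-u(z)$, and \eqref{limits} applies.
\end{proof}

We can now prove Theorem~3 of \citet{wen}.

\begin{theorem}\label{thm:main}
For the POSMG of Section~\ref{sec2}, suppose that Assumption~\ref{ass} holds.
\begin{itemize}
\item[(a)] The game has a value $V$, and $V$ is the unique solution in $\sF$ of
the Shapley equation $V=\cT V$, that is, of
\begin{multline}\label{shapley}
V(z)=\inf_{\alpha\in\sP(A(x))}\ \sup_{\beta\in\sP(B(x))}
\sum_{a,b}\alpha(a)\beta(b)\Bigl[\ell(z,a,b)\\
+\int_{(0,t]\times E_X}V\bigl(t-\theta,x',\Upsilon(z,o)\bigr)\,
Q^X(d\theta,dx'\mid z,a,b)\Bigr],\qquad z\in Z.
\end{multline}
\item[(b)] There is a Nash equilibrium $(\phi^*,\psi^*)\in\Pi^1_S\times\Pi^2_S$
such that, for all $z\in Z$,
\[
V(z)=\cT^{\phi^*,\psi^*}V(z)
=\min_{\alpha\in\sP(A(x))}\cT^{\alpha,\psi^*}V(z)
=\max_{\beta\in\sP(B(x))}\cT^{\phi^*,\beta}V(z).
\]
\end{itemize}
\end{theorem}

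\begin{proof}
Since $\cT0\ge0$ and $\cT$ is monotone, the iterates $u_n=\cT^n0$ increase to
some $u_\infty\in\sF$. For fixed $z$, each entry of the finite matrix
$(\ell+\cQ u_n)(z,\cdot,\cdot)$ tends to the corresponding entry for $u_\infty$,
by monotone convergence. As $\val$ is continuous, $u_\infty=\cT u_\infty$. Hence
a solution exists.

Let $u\in\sF$ be any solution. Lemma~\ref{lem:select}, applied to $\ell+\cQ u$,
gives stationary policies $\phi^*,\psi^*$ with
\begin{equation}\label{saddle}
\cT^{\phi^*,\beta}u(z)\le u(z)\le\cT^{\alpha,\psi^*}u(z)
\qquad\text{for all }z,\ \alpha,\ \beta.
\end{equation}
By Theorem~\ref{thm:comp},
\[
F^{\phi^*,\pi^2}\le u\le F^{\pi^1,\psi^*}
\qquad\text{for all }\pi^1\in\Pi^1,\ \pi^2\in\Pi^2.
\]
It follows that $\overline V\le u\le\underline V$. So the value exists, every
solution equals it, and $(\phi^*,\psi^*)$ is a Nash equilibrium. Taking
$\alpha=\phi^*(\cdot\mid z)$ and $\beta=\psi^*(\cdot\mid z)$ in \eqref{saddle}
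gives the equalities in (b).
\end{proof}

\begin{remark}
The two facts about matrix games used above, the minimax theorem and the Borel
choice of optimal strategies, are themselves special cases of
Theorem~\ref{thm:main}. Take $E_X=[0,1]^{m\times k}$, $E_Y=[0,1]$,
$A(x)=\{1,\dots,m\}$, $B(x)=\{1,\dots,k\}$, all sojourn times equal to $2$, and
$r(x,y,a,b)=\I_{\{y>x_{ab}\}}$. If $t=1$, the hidden state is uniform and the
goal is $0$, then $(\ell+\cQ V)(z,a,b)=x_{ab}$. Part (b) then provides a saddle
point of the matrix $x$ that is Borel in $x$.
\end{remark}

\section{Conclusion}\label{sec5}

For finite-horizon POSMGs with finite action sets and no explosion, the value,
the uniqueness of the solution of the Shapley equation and a stationary
equilibrium all follow from one first-stage identity and one induction. Each
hypothesis has a single role. Common observation gives both players the same next
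position. Finiteness makes the one-stage games matrix games. Non-explosion makes
the two limits in \eqref{limits} add up to one.

The arguments for Lemmas~\ref{lem:restart} and~\ref{lem:nonexp} and for
Theorem~\ref{thm:comp} do not rely on finiteness once sums over actions are read
as integrals. For infinite action sets, the remaining task is to find conditions
on $Q$ and $r$ under which the Shapley equation has a solution with measurable
saddle points. We have not addressed that question here.

\begin{thebibliography}{99}

\bibitem[B\"auerle and Rieder(2017)]{bauerle}
B\"auerle, N. and Rieder, U. (2017).
Partially observable risk-sensitive Markov decision processes.
\emph{Mathematics of Operations Research} 42, 1180--1196.

\bibitem[Bertsekas and Shreve(1978)]{bs}
Bertsekas, D.~P. and Shreve, S.~E. (1978).
\emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press.

\bibitem[Bhabak et~al.(2026)]{bhabak26}
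Bhabak, A., Bose, B., Pal, C. and Saha, S. (2026).
Partially observable semi-Markov zero-sum stopping game with first-passage risk
probability criterion. arXiv:2611.36582.

\bibitem[Bhabak and Saha(2024)]{bhabak24}
Bhabak, A. and Saha, S. (2024).
Partially observable discrete-time discounted Markov games with general utility.
Cited from the version arXiv:2211.07888.

\bibitem[Blackwell(1967)]{blackwell}
Blackwell, D. (1967). Positive dynamic programming.
\emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and
Probability}, Vol.~1, 415--418.

\bibitem[Fan(1953)]{fan}
Fan, K. (1953). Minimax theorems.
\emph{Proceedings of the National Academy of Sciences} 39, 42--47.

\bibitem[Ghosh and Goswami(2006)]{ghosh06}
Ghosh, M.~K. and Goswami, A. (2006).
Partially observable semi-Markov games with discounted payoff.
\emph{Stochastic Analysis and Applications} 24, 1035--1059.

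\bibitem[Ghosh et~al.(2004)]{ghosh04}
Ghosh, M.~K., McDonald, D. and Sinha, S. (2004).
Zero-sum stochastic games with partial information.
\emph{Journal of Optimization Theory and Applications} 121, 99--118.

\bibitem[Huang et~al.(2017)]{huang17}
Huang, X., Guo, X. and Peng, J. (2017).
A probability criterion for zero-sum stochastic games.
\emph{Journal of Dynamics and Games} 4, 369--383.

\bibitem[Huang et~al.(2023)]{huang23}
Huang, X., Guo, X. and Wen, X. (2023).
Zero-sum games for finite-horizon semi-Markov processes under the probability
criterion. \emph{IEEE Transactions on Automatic Control} 68, 5560--5567.

\bibitem[Kechris(1995)]{kechris}
Kechris, A.~S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Maitra and Parthasarathy(1971)]{maitra}
Maitra, A. and Parthasarathy, T. (1971). On stochastic games, II.
\emph{Journal of Optimization Theory and Applications} 8, 154--160.

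\bibitem[Mertens et~al.(2015)]{msz}
Mertens, J.-F., Sorin, S. and Zamir, S. (2015).
\emph{Repeated Games}. Cambridge University Press.

\bibitem[Nowak(1984)]{nowak}
Nowak, A.~S. (1984). On zero-sum stochastic games with general state space, I.
\emph{Probability and Mathematical Statistics} 4, 13--32.

\bibitem[Shapley(1953)]{shapley}
Shapley, L.~S. (1953). Stochastic games.
\emph{Proceedings of the National Academy of Sciences} 39, 1095--1100.

\bibitem[von Neumann(1928)]{vn}
von Neumann, J. (1928). Zur Theorie der Gesellschaftsspiele.
\emph{Mathematische Annalen} 100, 295--320.

\bibitem[Wei and Chen(2025)]{wei}
Wei, Q. and Chen, X. (2025).
Partially observable discrete-time stochastic games under risk probability
criterion. As cited in Wen et al.\ (2025).

\bibitem[Wen et~al.(2025)]{wen}
Wen, X., Xia, L. and Yu, Z. (2025).
Finite-horizon partially observable semi-Markov games with risk probability
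criteria. arXiv:2508.17791.

\end{thebibliography}

\end{document}
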